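\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\head}[1]{\par\medskip{\sc #1.}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{Consistent estimation of non-bandlimited spectra and cross-spectra at any fixed sampling rate, and the exact price of periodic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Uniform sampling confounds each frequency of a continuous time stationary process with infinitely many others. The usual remedies are to sample irregularly, to let the sampling rate grow, or to filter out the high frequencies. In this paper, we determine what can be achieved without these concessions. We construct one causal and stable filter, arbitrarily close to the identity, such that uniform samples of its output at any fixed rate give consistent and asymptotically normal estimators of the spectra and cross-spectra at all frequencies. For spectra of smoothness $q$ and a non-decreasing $L(n)=n^{o(1)}$, a mean squared error of order $(L(n)/n)^{2q/(2q+1)}$ is attainable from $n$ samples if and only if $\sum 1/(n\log n\sqrt{L(n)})<\infty$. The necessity holds for every non-degenerate finite bank of stable filters and uniform samplers, including periodic non-uniform sampling. Thus, periodic sampling cannot match the rate of Poisson sampling, but falls short only by a power of $\log\log n$. We also obtain the exact optimal rate for filters with a polynomial tail, and the tail exponent beyond which aliasing is unavoidable.

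{\it Keywords:} Power spectral density, aliasing, anti-aliasing filter, filter bank, minimax rate, asymptotic confidence interval.

\section{Introduction}
The spectrum of a continuous time stationary process usually has to be estimated from uniformly spaced samples. If the process is not bandlimited, these samples reveal only the sums of the spectral density over frequencies that differ by multiples of the sampling frequency. Sampling at random times removes the ambiguity (Shapiro and Silverman, 1960). For $n$ Poisson samples and a spectral density with $q$ derivatives, the estimator of Masry (1978) has mean squared error of order $n^{-2q/(2q+1)}$, which is the classical rate for discrete time series (Parzen, 1957). However, this scheme needs arbitrarily close samples, and no point process with a minimum spacing is alias-free for the class of all spectra (Srivastava and Sengupta, 2011).

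Srivastava and Sengupta (2010a) retained uniform sampling and let its rate go to infinity. For a spectral density that decays like $|\lambda|^{-p}$, they obtained a mean squared error of order $n^{-2pq/(p+q+2pq)}$. Srivastava and Sengupta (2010b) extended this result to cross-spectra and derived the limiting normal distribution. They noted that $p$ can be raised by a low pass filter placed before the sampler. One then has to select the frequencies of interest beforehand, and sample faster than their Nyquist rate.

More elaborate periodic schemes have been studied under the name of compressive covariance sensing. Ariananda and Leus (2012) recovered covariances of bounded support from several slowly sampled channels. Romero et al.\ (2015) found the largest possible compression when the covariance lies in a finite dimensional linear space. In the frequency by frequency analysis of Cohen and Eldar (2014), $d$ channels supply $d^2$ equations, and so can separate at most $d^2$ aliases. These results concern bandlimited or finite dimensional models, whereas a non-bandlimited spectrum has infinitely many aliases at every frequency.

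This leads to the following question. Suppose that the sampling device is linear and periodic, and is built once and for all. Can it estimate the whole spectrum, and how accurately? We show that a single filter followed by a single uniform sampler, however slow, can do so. We then find the exact set of attainable rates (Theorem~6) and the exact cost of restricting the memory of the filter (Theorem~7). In both results, the lower bound covers all non-degenerate periodic linear devices and all estimators, and it is attained by a single filter.

The filter removes no frequency. It adds to the process faint echoes, each of which contains a narrow band of frequencies. An echo with delay $\tau$ places a copy of the covariance of its band around lag $\tau$. Sampling does not mix this copy with those of the other bands, since they lie at other lags. The ripple that an echo leaves in a spectrum was studied by Bogert et al.\ (1963), and the labelling of signals by delays is known in optics (Brooks et al., 1985; Oka and Kato, 1999). Long filters followed by downsampling were proposed for sparse signals by Tropp et al.\ (2006). We borrow the idea of labelling by delays, but assume neither sparsity nor a rate of decay of the spectrum.

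Let $\bX$ be a zero mean, mean square continuous, stationary process with real components $X_1,\ldots,X_r$. Its covariance and spectral density matrices are
$$C(t)=E[\bX(s+t)\bX(s)^T],\qquad \Phi(\lambda)=(\phi_{a_1a_2}(\lambda))=\frac1{2\pi}\cF C(\lambda),$$
where $\cF f(\lambda)=\int f(t)e^{-it\lambda}dt$. A {\it stable filter} is a real signed measure $h$ with finite total variation $\|h\|$. It is {\it causal} if it is carried by $[0,\infty)$. We observe
$$\bY_t=\int\bX(t/\rho-s)\,h(ds)+\xi_t,\qquad t=1,\ldots,n.$$
The sampling rate $\rho>0$ is fixed. The errors $\xi_t$ are independent $N(0,\sigma^2I)$ vectors, independent of $\bX$, and $\sigma=0$ is allowed. Let $\Gamma(u)=E[\bY_{t+u}\bY_t^T]$ and $\widehat\Gamma(u)=(n-u)^{-1}\sum_{t=1}^{n-u}\bY_{t+u}\bY_t^T$. Our estimator is built from the statistics
\begin{equation}\label{Z}
Z(\lambda,\tau)=\frac1{2\pi\rho}\sum_{u}K\left(\frac{u/\rho-\tau}{M}\right)\widehat\Gamma(u)\,e^{-i(u/\rho-\tau)\lambda},
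\end{equation}
which are smoothed periodograms with the lag window centred at $\tau$ instead of 0. Throughout, $K$ is a fixed, even, infinitely differentiable function with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. This is a flat-top kernel in the sense of Politis and Romano (1995).

In Section~2, we define the filter and the estimator, and establish consistency. Section~3 gives the asymptotic distribution. The main results, on optimal rates, are in Section~4. Section~5 contains an example and indicates the limits of the results. The proofs are collected in the appendix.

\section{Consistency}
For a function $f$ on the real line, let
$$\|f\|_q=\sum_{u\in\mathbb Z}(1+|u|)^q\sup_{u\le t\le u+1}|f(t)|.$$
For a matrix, $|\cdot|$ denotes the largest modulus of an element.

\head{Assumption 1} $\|C\|_q<\infty$ for some $q>0$.

\head{Assumption 2} The process $\bX$ is stationary up to order four and $\kappa_4<\infty$, where
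$$\kappa_k=\max_{a_1,\ldots,a_k}\sum_{u\in\mathbb Z^{k-1}}\ \sup_{t\in u+[0,1]^{k-1}}\left|cum\left(X_{a_1}(t_1),\ldots,X_{a_{k-1}}(t_{k-1}),X_{a_k}(0)\right)\right|.$$

These assumptions are weaker than Assumptions 1A and 5 of Srivastava and Sengupta (2010b). We denote by $\cP(q,B)$ the class of processes that satisfy them with $\|C\|_q\le B$ and $\kappa_4\le B$.

We now define the filter. List as $(\theta_\nu,w_\nu)$, $\nu\ge1$, all pairs of rational numbers with $0<w_\nu\le1$, and call them {\it bands}. The echoes have delays $\tau_j=32^j$ and come in {\it groups} of three, with group $m\ge1$ consisting of $j=3m,3m+1,3m+2$. Group $m$ belongs to band $\nu=\nu(m)$ if $m$ is an odd multiple of $2^{\nu-1}$. Put $\eta_0=\eta_1=1$ and $\eta_2=i$. For $j=3m+l$, let $g_j$ be the real, rapidly decreasing function with
$$\cF g_j(\lambda)=\eta_lK\left(\frac{\lambda-\theta_\nu}{w_\nu}\right)+\bar\eta_lK\left(\frac{\lambda+\theta_\nu}{w_\nu}\right),\qquad \nu=\nu(m).$$
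Then $|g_j(t)|\le2w_\nu|\check K(w_\nu t)|$, where $\check K=\cF^{-1}K$. The {\it echo filter} with amplitudes $A_m\ge0$ is
\begin{equation}\label{filter}
h(dt)=\delta_0(dt)+\sum_{m\ge1}A_m\sum_{j=3m}^{3m+2}g_j(t-\tau_j)\,1_{\{|t-\tau_j|\le\tau_j/32\}}\,dt.
\end{equation}

\head{Assumption 3} The amplitudes satisfy $6\int|\check K(t)|dt\cdot\sum_mA_me^{1/w_{\nu(m)}}\le\frac12$.
\medskip

The filter is then causal and stable, with $\|h-\delta_0\|\le\frac12$. This distance can be made arbitrarily small by scaling down the amplitudes.

We say that band $\nu$ {\it serves} the frequency $\lambda$ if $|\lambda-\theta_\nu|\le w_\nu/2$ and $w_\nu<\pi\rho$. Every frequency is served by infinitely many bands, and finitely many bands suffice for a finite interval. In order to estimate $\Phi(\lambda)$, choose a band $\nu$ that serves $\lambda$, a group $m$ of this band, and a window width $M$, subject to
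\begin{equation}\label{adm}
A_m>0,\qquad \rho\tau_{3m+2}\le n/3,\qquad M\in\{\tau_1/4,\tau_2/4,\ldots,\tau_{3m}/4\}.
\end{equation}
Let $k^*$ be an integer nearest to $-(\lambda+\theta_\nu)/(2\pi\rho)$, and let $\zeta_l=\bar\eta_l^2\exp(-2\pi i\rho k^*\tau_{3m+l})$. Let $\beta=(\beta_0,\beta_1,\beta_2)$ be a solution, of smallest Euclidean norm $\|\beta\|$, of
\begin{equation}\label{beta}
\sum_l\beta_l=1,\qquad\sum_l\beta_l\zeta_l=0,\qquad\sum_l\beta_l^2\zeta_l=0.
\end{equation}
Lemma~1 in the appendix shows that a solution exists and is bounded by an absolute constant. The estimator is
\begin{equation}\label{est}
\widehat\Phi(\lambda)=\frac{1}{A_m\overline{H_M(\lambda)}}\sum_{l=0}^2\beta_l\bar\eta_lZ(\lambda,\tau_{3m+l}),\qquad H_M(\lambda)=\int_{[0,M/4]}e^{-is\lambda}h(ds).
\end{equation}
Note that $|H_M|\ge\frac12$. A real echo necessarily carries the mirror image of its band, and the second equation of (\ref{beta}) cancels this image. The third equation is used only in Section~3.

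\head{Theorem 1} {\em Under Assumption 3, for every process in $\cP(q,B)$ and all choices satisfying (\ref{adm}),
$$|E\widehat\Phi(\lambda)-\Phi(\lambda)|\le c\left(M^{-q}+A_m^{-1}\tau_{3m}^{-q}\right),\qquad E|\widehat\Phi(\lambda)-E\widehat\Phi(\lambda)|^2\le\frac{cM}{nA_m^2}.$$
The constant $c$ depends only on $q$, $B$, $r$, $\rho$, $\sigma$, $K$ and $w_\nu$.}
\medskip

We call a filter {\it alias-free} if, for every $\rho>0$, the sequence $\Gamma(1),\Gamma(2),\ldots$ determines $\Phi$ on the whole real line among the processes that satisfy Assumption~1.

\head{Theorem 2} {\em Let $A_m=\epsilon e^{-1/w_{\nu(m)}}m^{-2}$, with $\epsilon>0$ small enough for Assumption~3. Then the filter (\ref{filter}) is alias-free. For every $\rho>0$, one can choose $m$ and $M$, without knowing $q$, so that under Assumptions 1 and 2 the mean squared error of $\widehat\Phi(\lambda)$ tends to zero uniformly over any finite interval.}
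\medskip

Although this filter looks special, the property that it has is typical.

\head{Theorem 3} {\em The alias-free filters with impulse response in $L^1(0,\infty)$ contain a dense $G_\delta$ subset of that space.}

\section{Asymptotic Normality}
For the limiting distribution, we need cumulants of all orders.

\head{Assumption 2A} The process $\bX$ is strictly stationary, has moments of all orders, and $\kappa_k<\infty$ for every $k>2$.
\medskip

Let $F(\lambda)=(2\pi\rho)^{-1}\sum_u\Gamma(u)e^{-iu\lambda/\rho}$ be the spectral density matrix of the observed sequence, and let
$$s_n(\lambda)=\frac{\|\beta\|}{A_m|H_M(\lambda)|}\left(\frac{\rho M}{n}\int K^2(x)dx\right)^{1/2}.$$

\head{Theorem 4} {\em Let Assumptions 1, 2A and 3 hold, and let $\lambda_1,\ldots,\lambda_J$ be any frequencies. Estimate them with distinct bands and a common window width $M\to\infty$. Suppose that each of the groups used satisfies
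\begin{equation}\label{under}
\tau_{3m}/n\to0,\qquad\sqrt{n/M}\left(A_mM^{-q}+\tau_{3m}^{-q}\right)\to0.
\end{equation}
Then the matrices $\{\widehat\Phi(\lambda_j)-\Phi(\lambda_j)\}/s_n(\lambda_j)$, $j=1,\ldots,J$, converge jointly in distribution to independent, zero mean, complex normal matrices. The limit $\Xi$ at frequency $\lambda$ satisfies
$$E\left[\Xi_{a_1a_2}\overline{\Xi_{a_3a_4}}\right]=F_{a_1a_3}(\lambda)\overline{F_{a_2a_4}(\lambda)},\qquad E\left[\Xi_{a_1a_2}\Xi_{a_3a_4}\right]=0.$$}

The real and imaginary parts of $\Xi_{a_1a_2}$ are therefore independent, each with variance $F_{a_1a_1}F_{a_2a_2}/2$. Suppose that this variance is positive, and let $\widehat F$ be a consistent estimator of $F$, such as the ordinary smoothed periodogram. Then
$$Re\,\widehat\phi_{a_1a_2}(\lambda)\pm1.96\,s_n(\lambda)\left\{\widehat F_{a_1a_1}(\lambda)\widehat F_{a_2a_2}(\lambda)/2\right\}^{1/2}$$
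is an asymptotic 95\% confidence interval for $Re\,\phi_{a_1a_2}(\lambda)$, and likewise for the imaginary part. The limit has the same form at all frequencies, including 0 and the other multiples of the Nyquist frequency.

\section{Optimal rate of convergence}
For the lower bounds, we allow a much wider class of devices. It is enough to consider a scalar process, with spectral density $\phi$, and we take the period of the device as the unit of time. A {\it periodic system} consists of $d$ stable filters $h_1,\ldots,h_d$, not necessarily causal, and provides the observations
$$Y_{a,t}=\int X(t-s)\,h_a(ds)+\xi_{a,t},\qquad a=1,\ldots,d,\quad t=1,\ldots,n,$$
with errors as before. This class includes periodic non-uniform sampling, for which the $h_a$ are point masses. It also includes multiplication by bounded periodic waveforms followed by stable filtering and sampling. Let $H=(\cF h_1,\ldots,\cF h_d)^T$.

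\head{Assumption 4} The system is non-degenerate: either $\sigma>0$, or for every $\omega$ the vectors $H(\omega+2\pi k)$, $k\in\mathbb Z$, span $\mathbb C^d$.
\medskip

This assumption holds for the echo filter, and for periodic non-uniform sampling with offsets that are distinct modulo the period. Fix $q>0$, $B>0$ and $\Lambda\ge5\pi d^2$. The minimax risk of the system is
$$\cR_n=\sup_{|\lambda|\le\Lambda}\ \inf_{\tilde\phi}\ \sup_{X\in\cP(q,B)}E|\tilde\phi-\phi(\lambda)|^2,$$
where $\tilde\phi$ ranges over all estimators. The lower bounds below remain true if $X$ is known to be Gaussian. Let $R_{ab}$ be the image of $h_a\otimes h_b$ under $(s,s')\mapsto s-s'$, and define the finite measure
$$\mu(I)=\sum_{a,b}|R_{ab}|\{x:|x|\in I\}.$$

\head{Theorem 5} {\em Under Assumption 4, there are positive constants $c$ and $c'$ such that, for all integers $1\le N\le n$,
$$\cR_n\ge cN^{-2q}\exp\left\{-c'nN^{-2q-1}\mu((N,3n])^2\right\}.$$}

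If we take $N$ to be a small multiple of $n^{1/(2q+1)}$, the exponent tends to zero. Hence $n^{2q/(2q+1)}\cR_n\to\infty$, and no such system attains the rate of Poisson sampling. The bound also shows that the part of the system which matters at sample size $n$ lies between a fractional power of $n$ and $3n$. A stable filter has a finite mass to share among infinitely many such ranges. The next theorem shows that this is the only obstacle.

\head{Theorem 6} {\em Let $L:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\log L(n)/\log n\to0$, and consider the series
\begin{equation}\label{series}
\sum_{n\ge2}\frac1{n\log n\,\sqrt{L(n)}}.
\end{equation}
(a) If the series converges, there is an echo filter, arbitrarily close to $\delta_0$ and depending only on $L$, with the following property. For all $r$, $\rho$, $\sigma$, $q$, $B$ and $\Lambda$, the estimator (\ref{est}) with suitable $m$ and $M$ satisfies
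$$\sup_{|\lambda|\le\Lambda}\ \sup_{\bX\in\cP(q,B)}E|\widehat\Phi(\lambda)-\Phi(\lambda)|^2=O\left((L(n)/n)^{\frac{2q}{2q+1}}\right).$$
(b) If the series diverges, then for every periodic system satisfying Assumption~4,
$$\limsup_{n\to\infty}\ (n/L(n))^{\frac{2q}{2q+1}}\,\cR_n=\infty.$$}

Thus, $L(n)=(\log\log n)^{2+\delta}$ is attainable for every $\delta>0$, while $L(n)=(\log\log n)^2$ is not. The filter of part (a) serves all degrees of smoothness and all sampling rates at once, so that only the processing of the data depends on $q$. With the groups chosen in the proof, (\ref{under}) holds whenever $M/(nA_m^2)^{1/(2q+1)}$ tends to infinity slowly. The confidence intervals of Section~3 then have length arbitrarily close to the order $(L(n)/n)^{q/(2q+1)}$.

The loss is due to the system being fixed. Suppose that the filter may be redesigned for each $n$. For each band needed to serve $[-\Lambda,\Lambda]$, retain one group with constant amplitude and delay of order $n^{1/(2q+1)}$, and take $M=\tau_{3m}/4$. Theorem~1 then gives the order $n^{-2q/(2q+1)}$.

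We next ask how much memory the system must have. We say that it has {\it tail exponent} $\alpha>0$ if $|h_a|\{|t|>N\}=O(N^{-\alpha})$ for every $a$.

\head{Theorem 7} {\em (a) Let $q\ge\frac12$ and $0<\alpha<q$, and define $\gamma$ by
$$\frac1\gamma=2+\frac1q+\frac{2\alpha}{q-\alpha}.$$
Every periodic system with tail exponent $\alpha$ that satisfies Assumption~4 has $\cR_n\ge cn^{-2\gamma}$ for some $c>0$ and all large $n$. Conversely, there is an echo filter with tail exponent $\alpha$, depending only on $\alpha$, for which the mean squared error of (\ref{est}) is $O(n^{-2\gamma})$ at every sampling rate, uniformly over $\cP(q,B)$ and over any finite interval.

(b) If a periodic system has tail exponent $\alpha>q>0$, then two Gaussian processes in $\cP(q,B)$, whose spectral densities differ on $[-\Lambda,\Lambda]$, give identically distributed observations for all $n$.}
\medskip

Part (b) applies, for every $q$, to all stable rational filters and to periodic non-uniform sampling. This explains why aliasing appears in all the familiar devices, in spite of Theorem~3. The exponent of Srivastava and Sengupta (2010a, b) corresponds to $1/\gamma=2+1/q+1/p$. In part (a), the penalty $1/p$ for the tail of the spectrum is replaced by a penalty for the tail of the filter, which can be made as small as one wishes.

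\section{An example}
The bivariate process simulated by Srivastava and Sengupta (2010b) has exponentially decaying covariances, and its spectra decay like $\lambda^{-2}$. Table~1 lists the orders of the mean squared error for this process when the estimators are tuned for $q=2$, as in their study. The last two rows need neither a growing sampling rate nor closely spaced samples. If the estimators are tuned for larger $q$, the exponent in the first row stays below $4/5$, while the other three approach 1.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
scheme & sampling rate & mean squared error\\
\hline
uniform, no filter & of order $n^{1/6}$ & $n^{-2/3}$\\
Poisson & fixed on average & $n^{-4/5}$\\
uniform, Theorem 7 with $\alpha=1/4$ & fixed & $n^{-28/39}$\\
uniform, Theorem 6 & fixed & $n^{-4/5}(\log\log n)^{8/5+\delta}$\\
\hline
\end{tabular}

\smallskip
{\small Table 1. Theoretical orders of the mean squared error ($p=q=2$, any $\delta>0$).}
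\end{center}

The filter need not have run since the infinite past. Theorem~1 is unaffected if all the groups after the last one in use are deleted. In Theorem~6, this leaves a filter of duration $O(n/\log n)$.

On the other hand, the results are asymptotic, and the filter must be known. We have not optimized the delays and the amplitudes or carried out simulations, and we make no claim for moderate sample sizes. The lower bounds do not cover filters of infinite total variation, and Theorem~7 does not give the rate in the borderline case $\alpha=q$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $c$ and $c'$ denote positive constants that may change from line to line. For $q\ge0$, any real $x$ and any finite complex measure $\varrho$, the definition of $\|f\|_q$ gives
\begin{gather}
\sum_{u\in\mathbb Z}(1+|u/\rho-x|)^q|f(u/\rho-x)|\le c\|f\|_q,\label{N1}\\
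\|\varrho*f\|_q\le c\left(\|\varrho\|\,\|f\|_q+\|f\|_0\int|s|^q|\varrho|(ds)\right).\label{N2}
\end{gather}
Also, an echo $j$ of band $\nu$ satisfies $\int|g_j|\le c$ and $\int|t|^q|g_j(t)|dt\le cw_\nu^{-q}\le c'e^{1/w_\nu}$.

\head{Proof of Theorem 1} We use Lemmas 1--3, given below. Multiply the expansion of Lemma~2 by $\beta_l$ and sum over $l$. The first two equations of (\ref{beta}) retain the term containing $\Phi(\lambda)$ and cancel the term containing $V$. Since $\beta$ is bounded and $|H_M|\ge\frac12$, the bound on the bias follows. The bound on the variance follows from Lemma~3 with $k=2$.\qed

\head{Lemma 1} {\em The equations (\ref{beta}) have a solution with $3^{-1/2}\le\|\beta\|\le c$, where $c$ is an absolute constant.}

\head{Proof of Lemma 1} We have $(\zeta_0,\zeta_1,\zeta_2)=(z,z^{32},-z^{1024})$ for some $z$ with $|z|=1$. Since $|z^{1024}-z|\le33|z^{32}-z|$,
$$2\le|z^{1024}+z|+|z^{1024}-z|\le|\zeta_2-\zeta_0|+33|\zeta_1-\zeta_0|.$$
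Hence $|\zeta_l-\zeta_0|\ge1/17$ for $l=1$ or $l=2$. The vector $\beta'$ with $\beta'_0=\zeta_l/(\zeta_l-\zeta_0)$, $\beta'_l=1-\beta'_0$ and remaining element zero is bounded, and solves the two linear equations. So does $\beta'+te$ for every complex $t$, where $e=(\zeta_1-\zeta_2,\zeta_2-\zeta_0,\zeta_0-\zeta_1)$. The third equation is quadratic in $t$, with bounded coefficients. Its leading coefficient is
$$\sum_le_l^2\zeta_l=-\zeta_0\zeta_1\zeta_2\sum_l|e_l|^2,$$
which has modulus at least $17^{-2}$. Its roots are therefore bounded. The lower bound on $\|\beta\|$ follows from $\sum_l\beta_l=1$.\qed

\head{Lemma 2} {\em Under the conditions of Theorem~1, there is a matrix $V$, not depending on $l$, such that for $l=0,1,2$,
$$\bar\eta_lEZ(\lambda,\tau_{3m+l})=A_m\left\{\overline{H_M(\lambda)}\Phi(\lambda)+\zeta_lV\right\}+O\left(A_mM^{-q}+\tau_{3m}^{-q}\right).$$}

{\sc Proof of Lemma 2.} Put $j=3m+l$ and $\tau=\tau_j$, so that $M\le\tau/4$. Define
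$$Tf(x)=\frac1{2\pi\rho}\sum_uK\left(\frac{u/\rho-\tau}M\right)f(u/\rho-x)e^{-i(u/\rho-\tau)\lambda},$$
and let $T_0f(x)$ be the same sum without the kernel. It follows from (\ref{N1}) that $|Tf(x)|\le c\|f\|_0$ for all $x$, and that
\begin{align}
|Tf(x)|&\le c\|f\|_q|x-\tau|^{-q}&&\mbox{if }|x-\tau|\ge2M,\label{far}\\
|Tf(x)-T_0f(x)|&\le c\|f\|_qM^{-q}&&\mbox{if }|x-\tau|\le M/4.\label{near}
\end{align}
Only lags $0<u\le n/2$ occur in (\ref{Z}), so the errors $\xi_t$ do not affect the mean, and
$$EZ(\lambda,\tau)=\iint TC(s-s')\,h(ds)h(ds').$$
We split this integral according to the position of $s$.

Suppose first that $s$ does not lie in echo $j$. If $s$ precedes that echo, then $s-s'\le33\tau/1024$. If $s$ lies in a later echo, then $s-s'\ge16\tau$ when $s'$ precedes the echo of $s$, and $s-s'<0$ when $s'$ follows it. Thus $|s-s'-\tau|\ge\tau/2\ge2M$, except possibly when $s$ and $s'$ lie in the same echo and $|s-s'|>\tau/2$. In this exceptional case, one of the two points is at a distance greater than $\tau/4$ from the centre of the echo. The exceptional pairs therefore have total mass at most
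$$c\tau^{-q}\sum_{m'}A_{m'}^2e^{1/w_{\nu(m')}}\le c'\tau^{-q}.$$
Together with (\ref{far}), this shows that the present part of the integral is $O(\tau^{-q})$.

Now let $s$ lie in echo $j$. We may remove the truncation of $g_j$ in (\ref{filter}), at a cost of at most $c\|C\|_0\int_{|t|>\tau/32}|g_j|=O(\tau^{-q})$. What remains is
$$A_m\int TG(\tau-s')\,h(ds'),\qquad G=g_j*C,$$
and $\|G\|_q\le c$ by (\ref{N2}). By (\ref{adm}), the interval $(M/4,2M)$ is of the form $(\tau_k/16,\tau_k/2)$, and so carries no mass of $h$. Hence (\ref{far}) and (\ref{near}) give
$$EZ(\lambda,\tau)=A_m\int_{[0,M/4]}T_0G(\tau-s')\,h(ds')+O\left(A_mM^{-q}+\tau^{-q}\right).$$
The function $\cF G=2\pi\,\cF g_j\,\Phi$ is continuous and compactly supported, and the samples of $G$ are summable. With $\lambda_k=\lambda+2\pi\rho k$, the Poisson summation formula gives
$$\int_{[0,M/4]}T_0G(\tau-s')\,h(ds')=\sum_k\cF g_j(\lambda_k)\,\overline{H_M(\lambda_k)}\,\Phi(\lambda_k)\,e^{-2\pi i\rho k\tau}.$$
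Since band $\nu$ serves $\lambda$, the factor $K((\lambda_k-\theta_\nu)/w_\nu)$ equals 1 for $k=0$ and vanishes otherwise, while $K((\lambda_k+\theta_\nu)/w_\nu)$ vanishes for $k\ne k^*$. The lemma follows with $V=K((\lambda_{k^*}+\theta_\nu)/w_\nu)\overline{H_M(\lambda_{k^*})}\Phi(\lambda_{k^*})$.\qed

\head{Lemma 3} {\em Consider $k\ge2$ elements of matrices of the form (\ref{Z}), or their conjugates, with a common $M\ge1$ and with all lags in $(0,n/2]$. If $\|C\|_0,\kappa_3,\ldots,\kappa_{2k}$ are finite, their joint cumulant is $O((M/n)^{k-1})$, uniformly in the frequencies and the delays. For $k=2$, only $\|C\|_0$ and $\kappa_4$ are needed.}

\head{Proof of Lemma 3} We follow the method of Brillinger (2001), which was also used by Srivastava and Sengupta (2010b). By multilinearity, a cumulant of $\bY$ is an integral of shifted cumulants of $\bX$ with respect to copies of $h$, plus a term due to the errors at order two. Hence its absolute sum over all time indices but one is bounded.

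The required cumulant is a weighted sum of joint cumulants of $k$ products of two observations, with weights of order $n^{-k}$. Arrange the $2k$ time indices in a table with one row for each product. In each row, the difference of the two indices is confined to a set of at most $2\rho M+1$ values. The joint cumulant of the products is the sum, over the indecomposable partitions of the table, of the products of the cumulants of the blocks (Leonov and Shiryayev, 1959; Brillinger, 2001, Theorem 2.3.2). Indecomposability means that the graph whose vertices are the blocks and whose edges are the rows is connected. Since the means are zero, only partitions with $P\le k$ blocks contribute.

Choose a spanning tree of this graph, take absolute values, and drop the constraints of the other rows. Sum over the blocks one at a time, starting from the leaves. For a block other than the root, the index that links it to its parent has $O(M)$ possible values, and the sum over its other indices is bounded. The root contributes $O(n)$. The total is $O(n^{1-k}M^{P-1})$, which proves the lemma.\qed

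\head{Proof of Theorem 2} For a given band, let $m$ be its last group with $\tau_{3m}\le n/\log n$. Let $M$ be the largest width of the form $\tau_k/4$ that does not exceed $\sqrt n$. Then (\ref{adm}) holds for large $n$, $\tau_{3m}$ is of order $n/\log n$, and $A_m^{-1}=O(\log^2n)$. Both bounds of Theorem~1 tend to zero for every $q>0$. Uniformity follows by using finitely many bands.

The calculation of the bias is linear in $C$ and does not use positive definiteness. Let $R$ be the image of $h\otimes h$ under $(s,s')\mapsto s-s'$. For any real continuous $f$ with $\|f\|_q<\infty$, the same calculation expresses $\cF f(\lambda)$ as a limit of linear combinations of the values $(R*f)(u/\rho)$, $u\ge1$. Therefore
\begin{equation}\label{inj}
(R*f)(u/\rho)=0\mbox{ for all }u\ge1\quad\Longrightarrow\quad f=0.
\end{equation}
Applying this to the elements of a difference of two covariance matrices shows that $h$ is alias-free.\qed

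\head{Proof of Theorem 3} In this proof, the suprema in $\|f\|_q$ are essential suprema. For $h\in L^1(0,\infty)$, the measure $R$ defined above is an integrable function. Let $E_k$ be the set of $h$ for which there exist $\rho\in[1/k,k]$, $\lambda\in[-k,k]$ and a real measurable $f$ with
$$\|f\|_{1/k}\le1,\qquad|\cF f(\lambda)|\ge1/k,\qquad(R*f)(u/\rho)=0\ \mbox{ for all }u\ge1.$$
A filter that lies in none of the sets $E_k$ is alias-free.

Each $E_k$ is closed. Indeed, let $h_j\in E_k$ converge to $h$. Along a subsequence, the corresponding $\rho_j$ and $\lambda_j$ converge, and $f_j$ converges to some $f$ in the weak-star topology of $L^\infty$. The norm bound passes to the limit by lower semicontinuity. The second condition passes to the limit because the tails of the $f_j$ are uniformly integrable. The third does so because $R_j(u/\rho_j-\cdot)\to R(u/\rho-\cdot)$ in $L^1$.

Now let $h_0\ne0$ be a compactly supported member of $L^1(0,\infty)$, and let $h$ be the filter of Theorem~2. As $\epsilon\to0$, $h_0*h$ tends to $h_0$. Suppose that $h_0*h\in E_k$, with corresponding function $f$. Applying (\ref{inj}) to the continuous function $R_0*f$ gives $|\cF h_0|^2\cF f=0$. Since $\cF h_0$ is entire, its zeros are isolated, and so $\cF f=0$. This is a contradiction. Hence the complement of $\bigcup_kE_k$ is a dense $G_\delta$ set.\qed

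\head{Proof of Theorem 4} By Theorem~1 and (\ref{under}), the bias is $o(s_n)$. By Lemma~3, the cumulants of order $k>2$ of the normalized estimators are $O((M/n)^{k/2-1})$, and so tend to zero. It remains to find the limits of the covariances.

Write $Z(\lambda,\tau)=(2\pi\rho)^{-1}\sum_u\omega(u)\widehat\Gamma(u)$, and let $Z'$ be another such statistic, with weights $\omega'$. The covariance of $Y_{a_1,t+u}Y_{a_2,t}$ and $Y_{a_3,s+v}Y_{a_4,s}$ is
$$\Gamma_{a_1a_3}(t-s+u-v)\Gamma_{a_2a_4}(t-s)+\Gamma_{a_1a_4}(t-s+u)\Gamma_{a_2a_3}(t-s-v)+\mbox{a fourth order cumulant}.$$
The last term contributes $O(1/n)$ to the covariance of $Z_{a_1a_2}$ and $Z'_{a_3a_4}$. In the middle term, the two lags differ by $u+v$, which tends to infinity uniformly over the windows. Since $\Gamma$ is summable, this term contributes $o(M/n)$.

In the first term, denote the two lags by $x$ and $y$. For fixed $x$ and $y$, the number of pairs $(t,s)$ is $n(1+o(1))$ uniformly in $u$, because all the lags are $o(n)$. This number never exceeds $n$. By dominated convergence,
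$$\frac n{\rho M}Cov\left(Z_{a_1a_2},Z'_{a_3a_4}\right)=\sum_{x,y}\frac{\Gamma_{a_1a_3}(x)\Gamma_{a_2a_4}(y)}{(2\pi\rho)^2}\left\{\frac1{\rho M}\sum_u\omega(u)\overline{\omega'(u-x+y)}\right\}+o(1),$$
where the second argument of $Cov$ is conjugated. The expression in braces is bounded, and there are three cases.

If $Z$ and $Z'$ have different delays, the distance between their windows tends to infinity, and the expression is eventually zero. If $Z'=Z$, it tends to $e^{-i(x-y)\lambda/\rho}\int K^2$, and the limit of the right hand side is $F_{a_1a_3}\overline{F_{a_2a_4}}\int K^2$. If $Z'=\overline Z$ and $\lambda\notin\pi\rho\mathbb Z$, the summand contains the oscillating factor $e^{-2iu\lambda/\rho}$, and the expression tends to zero by summation by parts.

The same argument applies to conjugates with different delays. This gives all the stated covariances, except for $E[\Xi_{a_1a_2}\Xi_{a_3a_4}]$ when $\lambda=\pi\rho k$. In that case $Z(\lambda,\tau)=e^{2i\lambda\tau}\overline{Z(\lambda,\tau)}$ and $k^*=-k$. The corresponding moment of the normalized estimator is thus, up to $o(1)$, a bounded multiple of
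$$\sum_l\beta_l^2\bar\eta_l^2e^{2i\lambda\tau_{3m+l}}=\sum_l\beta_l^2\zeta_l=0.$$
All cumulants therefore converge to those of the stated normal law, which is determined by its moments.\qed

\head{Proof of Theorem 5} We construct a perturbation of the covariance that is invisible to the part of the system with lags up to $N$, and apply Lemma~4, given below. The first step counts equations and unknowns, as in Romero et al.\ (2015).

Let $D=5d^2$ and $\varphi(t)=\max(1-D|t|,0)$. Let $R^N_{ab}$ be the restriction of $R_{ab}$ to $[-N,N]$. The functions
$$f(t)=\sum_{|v|\le DN}x_v\,\varphi(t-v/D),\qquad x_v=x_{-v}\in\mathbb R,$$
form a space of dimension $DN+1$. For such $f$, $(R^N_{ab}*f)(u)=0$ at all integers with $|u|>2N$. The integers with $|u|\le2N$ impose $d^2(4N+1)\le DN$ linear conditions. Hence there is an $f\ne0$ with
\begin{equation}\label{null}
(R^N_{ab}*f)(u)=0\qquad\mbox{for all }a,\ b\mbox{ and all }u\in\mathbb Z.
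\end{equation}
We have $\cF f=P\,\cF\varphi$, where $P(\lambda)=\sum_vx_ve^{-iv\lambda/D}$ is real and even, with period $2\pi D$. Scale $f$ so that $\max|P|=P(\lambda_N)=1$ for some $\lambda_N\in[0,\pi D]$.

Next, we localize $f$ near this frequency. Let
$$Q(\lambda)=\sum_{|u|<N}y_ue^{-iu\lambda},\qquad y_u=\frac2N\left(1-\frac{|u|}N\right)\cos(u\lambda_N).$$
This is the sum of two Fej\'er kernels of height 1, centred at $\pm\lambda_N$. Thus $0\le Q\le2$ and $Q(\lambda_N)\ge1$. The function $f_1=\sum_uy_uf(\cdot-u)$ is even, satisfies (\ref{null}), and vanishes outside $(-2N,2N)$. It can be written as $\sum_{|v|<2DN}x'_v\varphi(t-v/D)$, where the $x_v'$ are the coefficients of $PQ$. By Parseval's identity,
$$\sum_vx_v'^2\le\sum_uy_u^2\le8/N,$$
and so $\sum_v|x'_v|\le c$ and $\|f_1\|_q\le cN^q$. Since $\cF\varphi(\lambda)=D^{-1}\{\sin(\lambda/2D)/(\lambda/2D)\}^2$, we also have
$$|\cF f_1(\lambda)|\le c/(1+\lambda^2),\qquad\cF f_1(\lambda_N)\ge4/(\pi^2D).$$

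Each value of $f_1$ is a convex combination of two adjacent coefficients $x'_v$, and arguments differing by a non-zero integer use disjoint pairs. Hence $\sum_uf_1(u-x)^2\le8/N$ for every $x$. For $|u|<n$, (\ref{null}) and the support of $f_1$ give
$$(R_{ab}*f_1)(u)=\int_{N<|x|\le3n}f_1(u-x)\,R_{ab}(dx).$$
By Minkowski's inequality,
$$\sum_{a,b}\sum_{|u|<n}(R_{ab}*f_1)(u)^2\le8N^{-1}\mu((N,3n])^2.$$
The theorem follows from Lemma~4, applied at $\lambda_N$ with $\Delta$ equal to a small constant multiple of $N^{-q}f_1$.\qed

\head{Lemma 4} {\em Let $C_0(t)=b_0e^{-|t|}$, with $b_0>0$ chosen so that $\|C_0\|_q=B/2$. Let $\Delta$ be real, even and continuous, with $\|\Delta\|_q\le B/2$ and $|\cF\Delta(\lambda)|\le b_0/(1+\lambda^2)$. Then $C_0$ and $C_0+\Delta$ are covariances of Gaussian processes in $\cP(q,B)$. Under Assumption~4, for every $|\lambda|\le\Lambda$,
$$\cR_n\ge\frac{|\cF\Delta(\lambda)|^2}{64\pi^2}\exp\Big\{-c'n\sum_{a,b}\sum_{|u|<n}(R_{ab}*\Delta)(u)^2\Big\},$$
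where $c'$ does not depend on $n$ or $\Delta$.}

\head{Proof of Lemma 4} Both functions have Fourier transform at least $b_0/(1+\lambda^2)$, which proves the first statement. Under either of them, the spectral density matrix of the observed sequence is at least
$$\frac1{2\pi}\left\{\sigma^2I+\sum_k\frac{b_0H(\omega+2\pi k)H(\omega+2\pi k)^*}{1+(\omega+2\pi k)^2}\right\}.$$
This matrix is continuous, periodic and, by Assumption~4, positive definite. Hence the covariance matrices $\Sigma_0$ and $\Sigma_1$ of the $nd$ observations have eigenvalues bounded below by a positive constant. The sum of the two Kullback--Leibler divergences between the corresponding normal laws is
$$\tfrac12\,{\rm tr}\left\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\right\}\le c'\,{\rm tr}\left\{(\Sigma_1-\Sigma_0)^2\right\}\le c'n\sum_{a,b}\sum_{|u|<n}(R_{ab}*\Delta)(u)^2.$$
If two laws have divergence at most $\kappa$, every test between them has an error probability of at least $e^{-\kappa}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the value of $\phi(\lambda)$ nearer to the estimate. An error of this test entails an estimation error of at least $|\cF\Delta(\lambda)|/(4\pi)$.\qed

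\head{Proof of Theorem 6} Put $\ell_k=L(2^{2^k})^{-1/2}$. Since $L$ is monotone, the series (\ref{series}) converges if and only if $\sum_k\ell_k<\infty$.

(a) Choose positive integers $J_k\to\infty$ with $\sum_kJ_k\ell_k<\infty$. Let $x_1<x_2<\cdots$ list the numbers $2^k(1+j/J_k)$ for $k\ge0$ and $0\le j<J_k$. Then
$$x_{j+1}/x_j\to1,\qquad S=\sum_jL(2^{x_j})^{-1/2}<\infty.$$
For each band $\nu$ and each $j$, select the first group $m$ of that band with $\tau_{3m}\ge2^{x_j}$. For the selected groups, put
$$A_m=\epsilon\,2^{-\nu}e^{-1/w_\nu}L(\tau_{3m})^{-1/2},$$
and put $A_m=0$ for the others. The sum in Assumption~3 is at most $\epsilon S$, so the assumption holds for all small $\epsilon$.

Fix a band. Its groups form an arithmetic progression, so the group selected for $j$ has $\log_2\tau_{3m}=x_j+O(1)$. Let $m$ be the last selected group with $\tau_{3m}\le n/\log n$. Then $\tau_{3m}=n^{1-o(1)}$ and $A_m^{-2}\le cL(n)$. Take $M$ of order $(n/L(n))^{1/(2q+1)}$, so that (\ref{adm}) holds for large $n$. Since $A_m^{-1}\tau_{3m}^{-q}=n^{-q+o(1)}=o(M^{-q})$, Theorem~1 bounds the mean squared error by $c\{M^{-2q}+ML(n)/n\}$. This is of the required order, and finitely many bands serve $[-\Lambda,\Lambda]$.

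(b) Suppose that $\cR_n\le c_1(L(n)/n)^{2q/(2q+1)}$ for all large $n$. Let $N_n$ be the integer part of $\delta(n/L(n))^{1/(2q+1)}$. Choose $\delta\in(0,1)$ so small that the factor $cN_n^{-2q}$ in Theorem~5 is at least $e$ times this upper bound. Theorem~5 then forces
$$c'nN_n^{-2q-1}\mu((N_n,3n])^2\ge1.$$
For large $n$, we have $nN_n^{-2q-1}\le cL(n)$ and $N_n\ge n^{1/(2q+2)}$. Consequently,
$$L(n)^{-1/2}\le c\,\mu\left((n^{1/(2q+2)},3n]\right).$$
As $n$ runs through the numbers $2^{2^k}$, every point belongs to a bounded number of these intervals. Since $\mu$ is finite, $\sum_k\ell_k<\infty$, and the series (\ref{series}) converges.\qed

\head{Proof of Theorem 7} For the upper bound in (a), take $A_m=\epsilon e^{-1/w_{\nu(m)}}\tau_{3m}^{-\alpha}$, with $\epsilon$ small. This filter satisfies Assumption~3 and has tail exponent $\alpha$. In a given band, choose $\tau_{3m}$ of order $n^{\gamma/(q-\alpha)}$ and $M$ of order $n^{\gamma/q}$. Since $(q-\alpha)/\gamma=2q+(q-\alpha)/q>1$, we have $\tau_{3m}=o(n)$. We also have $M=o(\tau_{3m})$, so that (\ref{adm}) holds for large $n$. Theorem~1 bounds the mean squared error by
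$$c\left\{M^{-2q}+\tau_{3m}^{-2(q-\alpha)}+M\tau_{3m}^{2\alpha}/n\right\}=O(n^{-2\gamma}).$$

We turn to the lower bounds. Let $\mathcal A$ be the set of Fourier transforms of finite complex measures $\varrho$ with $|\varrho|\{|t|>N\}=O(N^{-\alpha})$. This set is closed under linear combinations, products, conjugation and translation. Hence it contains the real and imaginary parts of the elements of $W=HH^*=(\cF R_{ab})$.

Identify the Hermitian $d\times d$ matrices with $\mathbb R^{d^2}$, and form the $d^2\times(d^2+1)$ matrix with columns $W(\omega+2\pi k)$, $k=0,\ldots,d^2$. Let $s$ be its largest rank over $\omega\in(0,\pi)$, attained at $\omega_0$. We claim that there are real valued $v_k=\cF\varrho_k\in\mathcal A$, not all zero at $\omega_0$, such that
\begin{equation}\label{cramer}
\sum_{k=0}^{d^2}v_k(\omega)W(\omega+2\pi k)=0\qquad\mbox{for all }\omega\in(0,\pi).
\end{equation}
If $s=0$, take $v_0=1$ and the others zero. Otherwise, take an $s\times s$ submatrix that is nonsingular at $\omega_0$, and adjoin one more column. For these $s+1$ columns, let $v_k$ be the signed $s\times s$ minors of the resulting matrix, and let $v_k=0$ for the other columns. Each coordinate of the sum in (\ref{cramer}) is then either a minor of order $s+1$ or a determinant with a repeated row, and hence is zero. This proves the claim.

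Let $v_k^N$ be the transform of the restriction of $\varrho_k$ to $[-N,N]$. It is real valued, and $\sup|v_k^N-v_k|\le cN^{-\alpha}$. Take $M\ge1$ so large that $[\omega_0-1/M,\omega_0+1/M]\subset(0,\pi)$. Define a real even function $\Delta$ by
$$\cF\Delta(\pm(\omega+2\pi k))=\epsilon K(M(\omega-\omega_0))\,v_k^N(\omega),\qquad\omega\in(0,\pi),\quad0\le k\le d^2,$$
with $\cF\Delta=0$ elsewhere. This transform is $O(\epsilon)$, and is supported in $[-\Lambda,\Lambda]$. For large $N$, its modulus is at least $c\epsilon$ at one of the points $\omega_0+2\pi k$. The inverse transform of $K(M(\cdot-\omega_0))$ has modulus $M^{-1}|\check K(t/M)|$. Therefore, (\ref{N2}) gives
\begin{equation}\label{size}
\|\Delta\|_q\le c\epsilon\Big(M^q+\sum_k\int_{|t|\le N}|t|^q|\varrho_k|(dt)\Big).
\end{equation}
By (\ref{cramer}), the sequence of matrices $(R_{ab}*\Delta)(u)$, $u\in\mathbb Z$, has the Fourier series
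$$\epsilon K(M(\omega-\omega_0))\sum_k\{v_k^N(\omega)-v_k(\omega)\}W(\omega+2\pi k)$$
for $\omega\in(0,\pi)$, and the conjugate value at $-\omega$. Parseval's identity now gives
\begin{equation}\label{resid}
\sum_{a,b}\sum_u(R_{ab}*\Delta)(u)^2\le c\,\epsilon^2N^{-2\alpha}M^{-1}.
\end{equation}

If $\alpha<q$, the integrals in (\ref{size}) are $O(N^{q-\alpha})$. Take $M=n^{\gamma/q}$, $N=n^{\gamma/(q-\alpha)}$ and $\epsilon=\delta n^{-\gamma}$, with $\delta$ a small constant. Then $\Delta$ satisfies the conditions of Lemma~4. By the definition of $\gamma$, $n$ times the right hand side of (\ref{resid}) is bounded. Hence $\cR_n\ge cn^{-2\gamma}$, which completes the proof of (a).

If $\alpha>q$, the integrals in (\ref{size}) are finite for $N=\infty$. Take $N=\infty$, $M$ fixed and $\epsilon$ small. By the first statement of Lemma~4, $C_0$ and $C_0+\Delta$ are covariances of Gaussian processes in $\cP(q,B)$, and their spectral densities differ. By (\ref{cramer}), $(R_{ab}*\Delta)(u)=0$ for all integers $u$. The two observed sequences are thus Gaussian with the same covariances, which proves (b).\qed

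\section*{References}
\begin{description}
\item {\sc Ariananda, D.~D.} and {\sc Leus, G.} (2012). Compressive wideband power spectrum estimation. {\it IEEE Trans. Signal Process.} 60, 4775--4789.

\item {\sc Bogert, B.~P., Healy, M.~J.~R.} and {\sc Tukey, J.~W.} (1963). The quefrency alanysis of time series for echoes. In {\it Time Series Analysis} (M. Rosenblatt, ed.), 209--243. New York: Wiley.

\item {\sc Brillinger, D.~R.} (2001). {\it Time Series: Data Analysis and Theory}. Philadelphia: SIAM.

\item {\sc Brooks, J.~L., Wentworth, R.~H., Youngquist, R.~C., Tur, M., Kim, B.~Y.} and {\sc Shaw, H.~J.} (1985). Coherence multiplexing of fiber-optic interferometric sensors. {\it J. Lightwave Technol.} 3, 1062--1072.

\item {\sc Cohen, D.} and {\sc Eldar, Y.~C.} (2014). Sub-Nyquist sampling for power spectrum sensing in cognitive radios: a unified approach. {\it IEEE Trans. Signal Process.} 62, 3897--3910.

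\item {\sc Leonov, V.~P.} and {\sc Shiryayev, A.~N.} (1959). On a method of calculation of semi-invariants. {\it Theory Probab. Appl.} 4, 319--329.

\item {\sc Masry, E.} (1978). Poisson sampling and spectral estimation of continuous-time processes. {\it IEEE Trans. Inf. Theor.} 24, 173--183.

\item {\sc Oka, K.} and {\sc Kato, T.} (1999). Spectroscopic polarimetry with a channeled spectrum. {\it Opt. Lett.} 24, 1475--1477.

\item {\sc Parzen, E.} (1957). On consistent estimates of the spectrum of a stationary time series. {\it Ann. Math. Statist.} 28, 329--348.

\item {\sc Politis, D.~N.} and {\sc Romano, J.~P.} (1995). Bias-corrected nonparametric spectral estimation. {\it J. Time Ser. Anal.} 16, 67--103.

\item {\sc Romero, D., L\'opez-Valcarce, R.} and {\sc Leus, G.} (2015). Compression limits for random vectors with linearly parameterized second-order statistics. {\it IEEE Trans. Inf. Theor.} 61, 1410--1425.

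\item {\sc Shapiro, H.~S.} and {\sc Silverman, R.~A.} (1960). Alias-free sampling of random noise. {\it J. Soc. Indust. Appl. Math.} 8, 225--248.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010a). Consistent estimation of non-bandlimited spectral density from uniformly spaced samples. {\it IEEE Trans. Inf. Theor.} 56 (arXiv:0906.5045).

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010b). Asymptotic distribution of a consistent cross-spectrum estimator based on uniformly spaced samples of a non-bandlimited process. arXiv:1006.1575.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2011). Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling. {\it IEEE Trans. Inf. Theor.} 57 (arXiv:1004.4686).

\item {\sc Tropp, J.~A., Wakin, M.~B., Duarte, M.~F., Baron, D.} and {\sc Baraniuk, R.~G.} (2006). Random filters for compressive sampling and reconstruction. In {\it Proc. IEEE Int. Conf. Acoust. Speech Signal Process.}, Vol.~3.

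\item {\sc Tsybakov, A.~B.} (2009). {\it Introduction to Nonparametric Estimation}. New York: Springer.
\end{description}

\end{document}
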